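# A log log n Law for the Bits per Sample in Undersampled Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract—** In Gaussian noise, exact recovery of a support of linear size needs an unbounded signal-to-noise ratio. This suggests that quantized samples need an unbounded number of bits. Quantization error, however, is bounded and is shaped by the designer, and the suggestion is false for integer-valued signals. This paper proves it for continuous amplitudes and finds the order of growth. We take $m\le\rho n$ nonadaptive linear samples, with $\rho<1$ fixed, and quantize each into at most $2^B$ intervals. The signal entries are i.i.d. and non-zero with fixed probability $\Omega$. Their amplitudes have finite variance and a density whose right tail is no lighter than a Gaussian one. For every matrix, every choice of thresholds and every estimator, the probability of exact support recovery tends to zero if $B\le c\log\log n$. If the amplitudes are also bounded away from zero and $\rho>\Omega$, then $\frac12\log_2\log n+O(1)$ bits suffice, and recovery with $\alpha n$ errors costs $\Theta(\log\log(1/\alpha))$ bits per sample as $\alpha\to0$.

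## I. INTRODUCTION

Let $x\in\mathbb R^n$ have about $\Omega n$ non-zero entries. We wish to find its support $K=\{i:x_i\ne0\}$ from $m<n$ digital samples

$$y_j=Q_j(\langle\phi_j,x\rangle),\qquad j=1,\dots,m,\tag{1}$$

where each $Q_j$ is a $B$-bit scalar quantizer. How large must $B$ be?

Reeves and Gastpar [1] studied this problem with additive Gaussian noise in place of $Q_j$. They showed that a bounded per-sample SNR permits partial recovery but not exact recovery, and they read this as a statement about the rate per sample.

That reading does not follow from the Gaussian model. Their converse reveals all but one of the non-zero entries and lets the noise hide the last one. A quantizer has no independent noise to hide it, since one sample on the wrong side of a threshold excludes a hypothesis with certainty. Counting does not settle the question either, because the support carries only $O(n)$ bits. Moreover, the designer may use sparse rows, nearly equal rows, entries of very different sizes, or interlaced thresholds.

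We work directly with (1) and obtain the following results.

- **No undersampled design has a bounded rate.** Suppose that $m\le\rho n$ with $\rho<1$, and that the amplitudes have finite variance and a density with at least a Gaussian right tail. Theorem 1 shows that every nonadaptive matrix with interval quantizers makes at least $n\exp(-2^{CB})$ errors with probability at least $1-2^{-B}$, provided $n\ge\exp(2^{CB})$. Exact recovery therefore needs $B\ge c\log\log n$.

- **Gaussian matrices attain this order.** For amplitudes bounded away from zero, bounded average energy and any $\rho>\Omega$, Theorem 2 gives exact recovery with $\frac12\log_2\log n+O(1)$ bits per sample.

- **Continuity of the amplitudes matters.** If the amplitudes in Theorem 2 are integers, a constant number of bits per sample is enough (Theorem 3).

The main contribution is Theorem 1. Section II gives the model and reviews earlier work, Section III states the results, and Section IV contains the proofs.

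## II. PROBLEM FORMULATION AND RELATED WORK

A *$B$-bit scheme* consists of a matrix $\Phi\in\mathbb R^{m\times n}$ with rows $\phi_j$, quantizers $Q_1,\dots,Q_m$, and an estimator $\hat K(y)$. Each $Q_j$ partitions the line into at most $2^B$ intervals and reports the one containing its input. The partitions may differ between samples and may depend on $\Phi$. There is no constraint on power or computation.

The scheme may be random, provided it is independent of $x$, and the estimator knows its realization. Noise that is independent of $x$ and added before quantization is a random shift of the thresholds, so our converse covers it too.

### A. Related Work

For additive Gaussian noise, bounds on exact and partial support recovery appear in [1]–[4], including converses for arbitrary power-constrained matrices. Counting arguments for quantized samples [5], [6] limit the mean squared error. They do not rule out finding the support of a signal whose non-zero entries are large. Results on support recovery and estimation through nonlinear channels [7], [8] concern i.i.d. matrices and a common channel for all samples.

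Lower bounds over all matrices are known for universal one-bit sensing [9], [10]. There a single matrix must handle every support, and the bad support is chosen after the matrix. Such bounds do not apply to a typical support.

The closest earlier result is in group testing. Aldridge [11] showed that nonadaptive pooling cannot beat individual testing at linear sparsity, and Bay, Scarlett and Price [12] give a strong converse. Group testing is the case of (1) with positive amplitudes, a binary matrix, and a quantizer that only detects zero. Theorem 1 extends the impossibility for $m\le\rho n$ to arbitrary real matrices and to quantizers with $(\log n)^c$ levels.

We borrow from [11] the idea of disguising an item by making its neighbors non-zero. For real matrices this is not enough, since an item can affect every sample and the disguise itself moves samples toward thresholds. Our repair step uses a variant of the extremal argument in Bang's solution of the plank problem [13].

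### B. Error Metric

We count misses and false positives together:

$$\mathrm{err}=|K\,\triangle\,\hat K|.$$

Exact recovery means $\mathrm{err}=0$. Logarithms are natural unless marked, and $|u|$ is the Euclidean norm of a vector $u$.

## III. RESULTS

### A. Definitions

As in [1], we use one stochastic and one non-stochastic signal class.

*1) Stochastic signals:* The entries of $x$ are i.i.d. Each is zero with probability $1-\Omega$, where $0<\Omega<1$, and otherwise has density $f$. We call $f$ *admissible* if, for some $c_0,\gamma>0$,

$$\int t^2f(t)\,dt<\infty\qquad\text{and}\qquad f(t)\ge c_0e^{-\gamma t^2}\ \text{ for all }t\ge1.\tag{2}$$

Examples are Gaussian, exponential and log-normal amplitudes, with or without conditioning on having magnitude at least one.

*2) Bounded signals:* The class $\mathcal B_n(\Omega,S)$ contains all $x$ with $|x|^2\le Sn$ that have at most $\Omega n$ non-zero entries, each of magnitude at least one. A guarantee for this class must hold for each fixed $x$, with probability taken over the scheme.

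### B. Rate per Sample vs. Support Errors

**Theorem 1 (Necessary Condition).** *Fix $\Omega\in(0,1)$, $\rho<1$ and an admissible $f$. There is a constant $C$ such that, for all $B\ge1$ and $n\ge\exp(2^{CB})$, every $B$-bit scheme with $m\le\rho n$ satisfies*

$$\Pr\{\mathrm{err}\le n\exp(-2^{CB})\}\le2^{-B}$$

*for the stochastic signal.*

**Theorem 2 (Sufficient Condition).** *Fix $0<\Omega<\rho\le1$ and $S>0$. There are constants $c,C>0$ such that, whenever $4^B\le n$, some $B$-bit scheme with a Gaussian matrix and $m\le\rho n$ satisfies*

$$\Pr\{\mathrm{err}>n\exp(-c4^B)\}\le C\exp(-c4^B)$$

*for every $x\in\mathcal B_n(\Omega,S)$.*

**Corollary 1.** *Let $0<\Omega<\rho<1$ and $m\le\rho n$. Consider either $\mathcal B_n(\Omega,S)$ or a stochastic signal whose admissible density vanishes on $(-1,1)$.*

*(a) The least $B$ permitting exact recovery with probability at least $1/2$ satisfies, for large $n$,*

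$$c\log\log n\le B\le\tfrac12\log_2\log n+C.$$

*Below the lower bound the best success probability tends to zero, and above the upper bound it tends to one.*

*(b) The least $B$ permitting $\mathrm{err}\le\alpha n$ with probability at least $1/2$ for all large $n$ is $\Theta(\log\log(1/\alpha))$ as $\alpha\to0$.*

*Proof:* A scheme with fewer than $B$ bits is also a $B$-bit scheme. Apply Theorem 1 with the largest $B$ for which $\exp(2^{CB})$ is at most $n$, or at most $1/\alpha$. Apply Theorem 2 with $4^B$ a large multiple of $\log n$, or of $\log(1/\alpha)$.

The law of large numbers transfers the bounds between the two classes. The stochastic signal lies in $\mathcal B_n(\Omega',S')$ with probability tending to one if $\Omega<\Omega'<\rho$ and $S'$ is large. Conversely, a sufficiently sparse stochastic signal of this kind lies in $\mathcal B_n(\Omega,S)$ with probability tending to one. ∎

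**Theorem 3 (Integer Amplitudes).** *Fix $0<\Omega<\rho\le1$ and $S>0$. There are a constant $B$ and $B$-bit schemes with $m\le\rho n$ that recover each $x\in\mathcal B_n(\Omega,S)\cap\mathbb Z^n$ exactly with probability at least $1-Ce^{-c\sqrt n}$.*

### C. Discussion of Results

For amplitudes of magnitude at least one, the identity matrix with thresholds at $\pm1/2$ finds the support using two bits per sample. By Corollary 1, omitting any fixed fraction of the samples raises the cost to at least $c\log\log n$ bits per sample.

Some condition on the range of the amplitudes is needed, even when they are continuous. If they all lie in $[1,1.1]$, then two bits of $x_{2j-1}+3x_{2j}$ determine the support of that pair.

Three questions remain open. We do not determine the best constant in Corollary 1. Theorem 1 does not cover densities supported on a long but bounded interval. It also does not cover adaptive thresholds, or quantizers whose cells are unions of many intervals [14].

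## IV. ANALYSIS

### A. Proof of Theorem 1

By conditioning, we may assume that the scheme is deterministic. We show that if each quantizer has at most $q$ thresholds, where $q\ge q_0$, then for all $n$ and all $k\ge0$,

$$\Pr\{\mathrm{err}\le k\}\le Cq^{-1/2}+\exp(q^C)\,\frac{k+1}{n}.\tag{3}$$

Theorem 1 follows by taking $q=2^{C'B}$ with $C'$ large, and then taking the constant in the theorem larger still.

The plan is to erase one non-zero entry while adjusting the others so that no sample crosses a threshold. Samples close to thresholds are held fixed exactly. For a given entry, such an erasure may be possible only in a rare configuration. We show that this configuration can be created at a cost in probability that does not depend on $n$. A counting argument then shows that a typical signal already contains many such configurations.

#### 1) Parameters

Put

$$\eta=q^{-20},\quad w=\eta/q,\quad\theta=q^{-a},\quad\nu=\theta^{C_0+1},\quad\Gamma=\eta^{-1}\log(1+\nu^{-2}).$$

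We also use an even integer $p\ge4$. The numerical constants $C_0$ and $p$ are fixed in step 6, in that order. Then $a$ is taken large, and finally $q_0$.

We write $X\lesssim Y$ if $X\le q^CY$ with an exponent $C$ that does not depend on $a$. Thus $\Gamma\lesssim1$, and each factor hidden by $\lesssim$ is at most $\theta^{-1/100}$. A quantity is *tame* if it is at most $\theta^{-C}$ for a numerical $C$ that depends on neither $p$ nor $a$.

#### 2) An auxiliary set of rows

Let $f_0$ be the probability density on $(1,\infty)$ proportional to

$$\left(\frac{(t-1)^2}{1+(t-1)^2}\right)^{p/2}e^{-\gamma t^2}.$$

By (2), $\Omega f\ge2\Omega_0f_0$ for some $\Omega_0>0$. We may therefore generate $x$ by declaring each coordinate *free* with probability $\Omega_0$ and drawing the free coordinates from $f_0$. The law of a non-free coordinate has a density at least $\Omega_0f_0$ on $(1,\infty)$. Let $F$ be the set of free coordinates.

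Ignore the rows that vanish on $F$. Rescale each other row to a vector $a_j$ whose restriction to $F$ has norm one. Let $T_j$ be its rescaled set of thresholds, and put $z_j=\langle a_j,x\rangle$.

A unit-norm combination of independent variables with densities at most $L$ has density at most $\sqrt2L$ [15, Theorem 1.2]. Hence, given $F$, each $z_j$ has density at most $C$.

Let $\bar a_j$ be $a_j$ with its entries clipped to $[-1,1]$. Clipping does not change the entries in $F$. With the convention $0/0=0$,

$$\mathbb E|\bar a_j|^2\le2\sum_l\mathbb E\frac{\phi_{jl}^2}{\sum_{l'\in F\cup\{l\}}\phi_{jl'}^2}=\frac2{\Omega_0}\mathbb E\sum_{l\in F}\frac{\phi_{jl}^2}{\sum_{l'\in F}\phi_{jl'}^2}\le\frac2{\Omega_0}.$$

Call a row *regular* if $|\bar a_j|^2\le1/\eta$, and define

$$h_j(z)=\prod_{\tau\in T_j}\left(\frac{(z-\tau)^2}{(z-\tau)^2+w^2}\right)^{p/2}.$$

Form a random set $R$ as follows. It contains every irregular row. Given $(F,x)$, it contains each regular row independently with probability $1-(1-\eta)h_j(z_j)$. Since

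$$1-h_j(z)\le\frac p2\sum_{\tau\in T_j}\frac{w^2}{(z-\tau)^2+w^2},$$

we have $\mathbb E|R|\le C\eta n$. We call $(F,R,x)$ the *state*. The set $R$ is only a device of the proof.

A *term* $t$ is a regular row or a free coordinate. For a coordinate $l$, put $a_l=\bar a_l=e_l$, $z_l=x_l$ and $T_l=\{1\}$. Given $F$ and $x_{F^c}$, the joint density of $(x_F,R)$ is

$$\pi(x,R)=\exp\Big(-\sum_t\psi_t(z_t)\Big).$$

Here $e^{-\psi_t}$ equals $f_0$ for a coordinate, $(1-\eta)h_j$ for a row outside $R$, and $1-(1-\eta)h_j$ for a regular row in $R$.

Let $d_t(z)=\min\{1,\operatorname{dist}(z,T_t)\}$, except that $d_j\equiv1$ for $j\in R$. Let $D_t(z)=d_t(z)^{-p}$, with $z^2$ added when $t$ is a coordinate. An omitted argument means $z=z_t$. Differentiation, together with $h_j\le(\operatorname{dist}(\cdot,T_j)/w)^p$ and the form of $f_0$, gives

$$|\psi_t|+(\psi_t')^2+(\psi_t'')^2\lesssim D_t\ \text{ pointwise},\qquad\mathbb E[D_t\mid F]\lesssim1.\tag{4}$$

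Moving $z$ by at most $d_t(z)/2$ changes $D_t$ by at most a constant factor.

Define a vector and a quadratic form on $\mathbb R^n$ by

$$s=\sum_t\psi_t'\,\bar a_t,\qquad N(u)=\langle s,u\rangle^2+\sum_t\langle\bar a_t,u\rangle^2D_t.$$

Given $(F,x)$, the variables $\psi_j'$ of the rows are independent. They have mean zero, because the two probabilities for each row sum to one. Thus (4) and regularity give $\mathbb E|s|^2\lesssim n$ and

$$\mathbb E\operatorname{tr}N\lesssim n.\tag{5}$$

#### 3) A projection

Start with the orthogonal projection $P$ onto the vectors that are supported on $F$ and orthogonal to $a_j$ for all $j\in R$. For each row put

$$\sigma_j^2=|Pa_j|^2+\nu^2,\qquad b_j=Pa_j/\sigma_j.$$

While $\sum_jb_jb_j^{\mathsf T}$ has a unit eigenvector $e$ with eigenvalue above $\Gamma$, replace $P$ by $P-ee^{\mathsf T}$ and recompute $\sigma_j$ and $b_j$.

Each step lowers $\sum_j\log\sigma_j^2$ by at least $\sum_j\langle b_j,e\rangle^2>\Gamma$. This sum ranges over an interval of length at most $m\log(1+\nu^{-2})$, so there are at most $\eta m$ steps. The final $P$ depends only on $(F,R)$ and satisfies

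$$\sum_jb_jb_j^{\mathsf T}\preceq\Gamma I,\qquad\mathbb E\sum_{i\in F}(1-P_{ii})\le C\eta n.\tag{6}$$

For $i\in F$ with $P_{ii}\ge1/2$, let $v^i=Pe_i/P_{ii}$. Then

$$v^i_i=1,\qquad|v^i|^2=1/P_{ii}\le2,\qquad\sum_iv^i(v^i)^{\mathsf T}\preceq4P.\tag{7}$$

#### 4) Ambiguous indices

For such an $i$, consider the segment $x-\lambda v^i$, $0\le\lambda\le x_i$, which erases $x_i$. For $t\ne i$, let $D_t^*$ be the supremum of $D_t$ along this segment, and let $D_i^*=D_i(x_i)$. Call $i$ *$M$-ambiguous* if

$$\langle s,v^i\rangle^2+\sum_t\langle a_t,v^i\rangle^2D_t^*\le M.\tag{8}$$

This implies $x_i\le\sqrt M$. Let $X_M$ be the number of $M$-ambiguous indices of the state.

**Lemma 1.** *For $M\ge1$ and $k\ge0$,*

$$\mathbb E\big[(X_M-k)_+\mathbf 1\{\mathrm{err}\le k\}\big]\le(k+1)\exp(q^CM^2).$$

*Proof:* Let $i$ be $M$-ambiguous, and put $x'=x-x_iv^i$. The ignored rows and the rows in $R$ do not move along the segment. By (8), no other row meets a threshold, and no other free coordinate reaches $1$. Hence $x'$ has the same quantized samples as $x$ and has support $K\setminus\{i\}$. Taylor's formula, (4) and (8) give

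$$\sum_{t\ne i}\big[\psi_t(\langle a_t,x'\rangle)-\psi_t(z_t)\big]\lesssim x_i|\langle s,v^i\rangle|+x_i|\psi_i'|+x_i^2M\lesssim M^2.\tag{9}$$

Let $\mathcal A_i$ be the event that $i$ is $M$-ambiguous, $i\in\hat K$ and $\mathrm{err}\le k$. On $\mathcal A_i$, the signal $x'$ belongs to the set $\mathcal D_i$ of signals for which $i\in\hat K\setminus K$ and $\mathrm{err}\le k+1$.

For fixed $F,R,x_{F^c}$ and $x_i$, the map $x\mapsto x'$ translates the remaining free coordinates. Change variables, use (9), and sum over $R$. The row factors at $x'$ sum to one, so

$$\Pr\{\mathcal A_i\}\le\exp(q^CM^2)\Pr\{x\in\mathcal D_i\mid x_i=0\}.$$

Now sum over $i$. We have $\Pr\{x_i=0\}=1-\Omega$, and a signal belongs to at most $k+1$ of the sets $\mathcal D_i$. When $\mathrm{err}\le k$, at least $X_M-k$ of the events $\mathcal A_i$ occur. ∎

**Lemma 2 (Planting).** *There are fixed powers $M,M'$ of $q$ and a set $\mathcal I$ of at least $(1-\rho)n/2$ indices with the following property. For each $i\in\mathcal I$, using extra randomness, one can define a signal $x^+$ and an event $\mathcal S_i\subset\{i\in F\}$ such that:*

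*(a) $\sum_{i\in\mathcal I}\Pr\{i\in F,\ \mathcal S_i\text{ fails}\}\le Cq^{-1/2}n$.*

*(b) On $\mathcal S_i$, the index $i$ is $M$-ambiguous in the state $(F,R,x^+)$.*

*(c) For every set $\mathcal A$ of states, $\Pr\{\mathcal S_i,\ (F,R,x^+)\in\mathcal A\}\le e^M\Pr\{(F,R,x)\in\mathcal A\}$.*

*(d) On $\mathcal S_i$, $X_M(F,R,x^+)\le X_{M'}(F,R,x)+M'$.*

The two lemmas imply (3). Put $k'=k+q(k+1)\exp(q^CM'^2)$. By Lemma 1,

$$\Pr\{\mathrm{err}\le k,\ X_{M'}>k'\}\le1/q.$$

By parts (b)–(d) of Lemma 2,

$$\sum_{i\in\mathcal I}\Pr\{\mathcal S_i,\ X_{M'}\le k'\}\le e^M\sum_i\Pr\{i\text{ is }M\text{-ambiguous},\ X_M\le k'+M'\}\le e^M(k'+M').$$

By (a), the left side is at least $\mathbb E[|\mathcal I\cap F|\,\mathbf 1\{X_{M'}\le k'\}]-Cq^{-1/2}n$. Chebyshev's inequality gives $|\mathcal I\cap F|\ge cn$ except with probability $C/n$. Therefore

$$\Pr\{X_{M'}\le k'\}\le Cq^{-1/2}+Ce^M(k'+M')/n,$$

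and (3) follows. It remains to prove Lemma 2.

#### 5) Moving away from many thresholds at once

**Lemma 3.** *Let finitely many vectors $c_j$ satisfy $|c_j|\ge1/2$ and $\sum_jc_jc_j^{\mathsf T}\preceq\Gamma I$, with $\Gamma\ge1$. Let each $\Theta_j\subset\mathbb R$ have at most $q$ points. Let $\varrho_j>0$ and $L_j=16q\Gamma\varrho_j$. Then there is $u=\sum_j\beta_jc_j$ with $|\beta_j|\le16q\varrho_j$ such that*

$$\operatorname{dist}(\langle c_j,u\rangle,\Theta_j)\ge\varrho_j\ \text{ for all }j,\qquad|u|^2\le\sum_jL_j^2\,\mathbf 1\{\operatorname{dist}(0,\Theta_j)\le L_j\}.$$

*Proof:* Let $u$ minimize

$$G(u)=\frac{|u|^2}2+\frac1{2q\Gamma}\sum_j\sum_{\tau\in\Theta_j}\big(L_j-|\langle c_j,u\rangle-\tau|\big)_+^2.$$

The norm bound follows from $G(u)\le G(0)$.

The function $(L-|z|)_+^2$ is the sum of the concave function $-2L|z|$ and a $C^1$ function with second derivative at most $2$. Suppose that $\langle c_j,u\rangle$ is at distance $d<\varrho_j$ from a point of $\Theta_j$. Put $h=2\varrho_jc_j/|c_j|^2$, so that $|h|\le4\varrho_j$. Keeping only the concave contribution of this point gives

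$$G(u+h)+G(u-h)-2G(u)\le2|h|^2-\frac{2L_j}{q\Gamma}(2\varrho_j-d)<32\varrho_j^2-32\varrho_j^2=0.$$

This contradicts minimality. Thus all the distance bounds hold and $G$ is differentiable at $u$. The equation $\nabla G(u)=0$ gives the stated coefficients. ∎

#### 6) Proof of Lemma 2

*The index set.* The *top* of a row of $\Phi$ is the set of positions of its $\lceil\eta^{-2}\rceil$ largest entries in magnitude, or all positions if there are fewer. Call a column *crowded* if it lies in more than $q\lceil\eta^{-2}\rceil$ tops. At most $m/q$ columns are crowded.

Let $l_j$ be the position of the largest uncrowded entry in the top of row $j$, if there is one. Let $\mathcal I$ consist of the uncrowded columns that differ from every $l_j$. Then

$$|\mathcal I|\ge n-m-m/q\ge(1-\rho)n/2.$$

This is where undersampling is used.

For $i\in\mathcal I$, put $H_0=\{l_j:i\text{ is in the top of row }j\}$. This set does not contain $i$ and has size $\lesssim1$. Each column lies in $H_0$ for $\lesssim1$ indices $i$. A regular row has at most $\eta^{-3/2}$ entries of magnitude at least $\eta^{1/4}$. Hence, for regular $j$,

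$$|a_{ji}|\ge\eta^{1/4}\quad\Longrightarrow\quad l_j\in H_0\ \text{ and }\ |a_{jl_j}|\ge\eta^{1/4}.\tag{10}$$

Say that a property holds *typically* if the expected number of $i\in\mathcal I\cap F$ for which it fails is $O(q^{-1/2}n)$. We take $\mathcal S_i$ to be the intersection of $\{i\in F\}$ with the finitely many typical properties below. This gives (a).

By (2) and (6), typically

$$P_{ii}\ge1-\sqrt\eta,\qquad x_i\le q,\qquad|x_l|\le\theta^{-4}/2\ \text{ for }l\in H_0.\tag{11}$$

We consider only such $i$, and write $v=v^i$. Then $|v-e_i|\le2\eta^{1/4}$.

*The directions of motion.* Put $c_j=b_j-b_{ji}v$. This is the orthogonal projection of $b_j$ onto $V=\{u\in\operatorname{range}P:u_i=0\}$. Consequently

$$|c_j|^2=|b_j|^2-b_{ji}^2/P_{ii},\qquad\sum_jc_jc_j^{\mathsf T}\preceq\Gamma I,\qquad\langle a_j,u\rangle=\sigma_j\langle c_j,u\rangle\ \text{ for }u\in V.$$

Define the following objects, which depend only on $(i,F,R)$:

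- $J$ is the set of rows with $|b_{ji}|\ge\theta$.
- $H$ is the union of $H_0$ with the set of $l\in F\setminus\{i\}$ for which $|v_l|\ge\theta^5$, or $|c_{jl}|\ge\theta^5$ for some $j\in J$.
- $\mathcal G$ is the list of vectors $\theta^{-1}c_j$ for $j\in J$ and $\theta^{-4}e_l$ for $l\in H$.
- $W$ is the set of regular rows with $|\langle\bar a_j,g\rangle|\ge\theta^{13}$ for some $g\in\mathcal G\cup\{v\}$.
- $\mathcal G^+=\mathcal G\cup\{v\}\cup\{c_j:j\in W\}$.
- $\mathcal E=W\cup(H\cap F)$ is the set of *exceptional* terms.

Since $\sum_jb_{ji}^2\le\Gamma$, we have $|J|\lesssim\theta^{-2}$ and $|\mathcal G|\lesssim\theta^{-12}$.

We next average over $i$. Note that $c_jc_j^{\mathsf T}\preceq2b_jb_j^{\mathsf T}+2b_{ji}^2vv^{\mathsf T}$. Suppose that a set of rows is attached to each $i$, with no row attached to more than $\mu$ indices. By (6) and (7), the sum of $c_jc_j^{\mathsf T}$ over all attached pairs is at most $(2\mu+8)\Gamma I$.

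A row lies in $J$ for at most $\theta^{-2}$ indices, because $|b_j|\le1$. Testing the resulting matrix bound and (7) on $e_l$ shows that each $l$ lies in $H$ for a tame number of indices. Hence $\sum_i\sum_{g\in\mathcal G\cup\{v\}}gg^{\mathsf T}$ has tame norm. Testing this on $\bar a_j$ shows that each row lies in $W$ for a tame number of indices. Hence $\sum_i\sum_{g\in\mathcal G^+}gg^{\mathsf T}$ has tame norm.

By (5) and Markov's inequality, $\sum_{g\in\mathcal G^+}N(g)$ is typically tame. Each exceptional term contributes at least $\theta^{26}D_t$ to this sum. Thus, typically,

$$\sum_{g\in\mathcal G^+}N(g)+\sum_{t\in\mathcal E}D_t\le\theta^{-C_0}.\tag{12}$$

This fixes $C_0$. There is no circularity, since $\nu$ has entered the estimates only through $\Gamma\lesssim1$. As $D_t\ge1$, we also have $|\mathcal E|\le\theta^{-C_0}$.

*The mask.* Let $U_0$ and $U_g$, $g\in\mathcal G$, be independent and uniform on $[1,2]$. Put

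$$u_1=U_0\sum_{g\in\mathcal G}U_g\,g,\qquad z_j^1=z_j+\langle a_j,u_1\rangle.$$

For $j\notin R$ and $L>0$, conditionally on the state,

$$\Pr\{\operatorname{dist}(z_j^1,T_j)\le L\}\le\frac{8qL}{\max\{d_j,\ \max_{g\in\mathcal G}|\langle a_j,g\rangle|\}}.\tag{13}$$

The bound involving $g$ follows by conditioning on all variables except $U_g$. For the bound involving $d_j$, we may assume $L<d_j/2$. Condition on the $U_g$ and write $z_j^1=z_j+U_0\zeta$. If $|\zeta|\le d_j/4$, the event is impossible. Otherwise $z_j^1$ has density at most $4/d_j$.

We will add a small repair $u_2\in V$, with $|u_2|\le\theta^{1/3}$, and set $x^+=x+u_1+u_2$. Note that $x_i^+=x_i\le q$. Our aim is

$$\operatorname{dist}(\langle a_j,x^+\rangle,T_j)\ge r_j+\nu^2\quad\text{for }j\in W\setminus R,\qquad\text{where }r_j=q|\langle a_j,v\rangle|.\tag{14}$$

*Rows in $W\setminus R$ with $|c_j|<1/2$.* Here (14) typically holds for every choice of such a $u_2$. There are three cases.

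1. Suppose $|Pa_j|<\nu$. Then $r_j\le2q\nu$ and $|\langle a_j,u_2\rangle|\le\nu$, so distance $4q\nu$ at $z_j^1$ suffices. By (12) and (13), the total failure probability of these rows is $\lesssim\nu\theta^{-C_0}=\theta$.

   In the other two cases $|b_j|^2\ge1/2$, and so $b_{ji}^2\ge1/8$. This occurs for at most $8\Gamma$ rows per index and at most eight indices per row.

2. Suppose $|Pa_j|\ge\nu$ and $|a_{ji}|\ge\eta^{1/4}$. Distance $4q$ suffices. By (10) and (13) with $g=\theta^{-4}e_{l_j}$, the total failure probability is $\lesssim\theta^4$.

3. Suppose $|Pa_j|\ge\nu$ and $|a_{ji}|<\eta^{1/4}$. Then $r_j\le3q\eta^{1/4}$, and distance $4q\eta^{1/4}$ suffices. The bounded density of $z_j$ and the definition of $R$ give $\mathbb E[\mathbf 1\{j\notin R\}/d_j]\le Cq\log(1/w)$. By (13), the expected number of failures over all indices is at most $Cnq^3\eta^{1/4}\log q=Cnq^{-2}\log q$.

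*Rows in $W\setminus R$ with $|c_j|\ge1/2$.* Apply Lemma 3 to these rows with

$$\Theta_j=(T_j-z_j^1)/\sigma_j,\qquad\varrho_j=2q|b_{ji}|+2\nu.$$

For $j\in J$ we have $\langle a_j,\theta^{-1}c_j\rangle\ge\sigma_j/(4\theta)$. For $j\notin J$ we have $|b_{ji}|<\theta$. By (13), the vector $u$ of Lemma 3 therefore satisfies

$$\mathbb E\big[|u|^2\mid F,R,x\big]\lesssim\theta\sum_{j\in J}b_{ji}^2+\theta\sum_{j\notin R}\frac{b_{ji}^2}{d_j}+\nu^3\sum_{j\in W}\frac1{d_j}.$$

The first sum is at most $\Gamma$, and the third is controlled by (12). The second, summed over $i$, is at most $\sum_{j\notin R}1/d_j$, which has expectation $\lesssim n$. Thus typically $|u|^2\lesssim\theta$.

Round the coefficients $\beta_j$ to multiples of $\nu^2$ and call the result $u_2$. Rounding moves $u$ by at most $|W|\nu^2\le\nu$, so $|u_2|\le\theta^{1/3}$. The distance in (14) is then at least $\sigma_j(\varrho_j-\nu)\ge r_j+\nu^2$. This completes the proof of (14).

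*The non-exceptional terms.* Write $\delta_t=\langle a_t,x^+-x\rangle$. The vector $x^+-x$ is a combination of the members of $\mathcal G^+$ with coefficients $\lesssim1$. By (12),

$$N(x^+-x)+N(v)\le\theta^{-C_1}\tag{15}$$

for a numerical $C_1$ that does not depend on $p$.

Let $t\notin\mathcal E$. Clipping does not affect $a_t$ on $F\cup H$, so $\delta_t=\langle\bar a_t,x^+-x\rangle$. If also $t\ne i$, the definitions of $W$ and $H$ give

$$\xi_t:=|\delta_t|+q|\langle a_t,v\rangle|\le\theta^{1/4}.$$

Indeed, the mask moves such a row by at most $4|\mathcal G|\theta^{13}\lesssim\theta$, and such a coordinate by at most $4|J|\theta^4\lesssim\theta^2$. Now fix $p\ge4C_1+6$. By (15),

$$(\xi_t/d_t)^p\le\xi_t^{p-2}\,\xi_t^2D_t\lesssim\theta^{(p-2)/4-C_1}\le\theta.$$

Hence

$$\xi_t\le d_t/2\quad\text{for }t\notin\mathcal E,\ t\ne i,\qquad\text{and}\qquad\delta_i=0.\tag{16}$$

*Proof of (b).* Consider the segment that erases $x_i^+$. For non-exceptional $t\ne i$, (16) shows that $D_t$ stays within a constant factor of its value at $x$. For rows in $W$, it is at most $\nu^{-2p}$ by (14).

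Each coordinate in $H\cap F$ receives a positive push of at least $\theta^{-4}$, while its other displacements are $\lesssim\theta^{-3}$. It therefore stays between $2$ and a tame bound. By (15), the sum in (8) at $x^+$ is at most a fixed power of $q$.

Let $s^+$ be the vector $s$ at $x^+$, and let $D_t^+=D_t(z_t+\delta_t)$. By (6), $\sum_t(Pa_t)(Pa_t)^{\mathsf T}\preceq(2\Gamma+1)I$. Hence (4) and (16) give

$$|P(s^+-s)|^2\lesssim\sum_{t\notin\mathcal E}\delta_t^2D_t+\sum_{t\in\mathcal E}(D_t+D_t^+).\tag{17}$$

The right side is at most a fixed power of $q$. Together with (15), this bounds $\langle s^+,v\rangle^2$ and proves (b). We take $M$ larger than both sides of (17).

*Proof of (c).* Taylor's formula and (16) give

$$\sum_{t\notin\mathcal E}\big[\psi_t(z_t+\delta_t)-\psi_t(z_t)\big]\le\langle s,x^+-x\rangle-\sum_{t\in\mathcal E}\psi_t'\,\langle\bar a_t,x^+-x\rangle+q^CN(x^+-x).$$

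By Cauchy–Schwarz, (4) and (15), this is at most a fixed power of $q$. The exceptional terms contribute $\lesssim\sum_{t\in\mathcal E}(D_t+D_t^+)$ by (4). Thus, on $\mathcal S_i$,

$$\pi(x,R)\le\exp(q^C)\,\pi(x^+,R).\tag{18}$$

List the rounded coefficients of $u_2$ in row order, and pad the list with zeros to length $\lceil\theta^{-C_0}\rceil$. The list lies in a fixed set of size at most $\exp(q^C)$.

Fix the list, $F$, $x_{F^c}$ and the uniform variables. For each $R$, the map $x_F\mapsto x_F^+$ is then a translation. Use (18), change variables, and sum over $R$ and over the lists. This bounds the left side of (c) by

$$\exp(q^C)\,\mathbb E\big[\chi(F,x^+_{F^c})\,\mathbf 1\{|x_l|\le\theta^{-4}/2\text{ for }l\in H_0\setminus F\}\big],$$

where $\chi(F,x_{F^c})=\Pr\{(F,R,x)\in\mathcal A\mid F,x_{F^c}\}$.

Outside $F$, the signals $x$ and $x^+$ differ only on $H_0\setminus F$, a set of size $\lesssim1$ that does not depend on $R$. Given $x$ and $U_0$, the new values there are independent with density at most one, and they lie in $[\theta^{-4}/2,5\theta^{-4}]$. On this interval the law of a non-free coordinate has density at least $\exp(-\theta^{-9})$. The expectation above is therefore at most $\exp(q^C)\Pr\{(F,R,x)\in\mathcal A\}$. This proves (c), after enlarging $M$.

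*Proof of (d).* Put $\epsilon=(6M)^{-2}$ and $\epsilon'=\epsilon^2/(6M)$. Call a term *moved* if it is exceptional or has $|\delta_t|\ge\epsilon'$. By the choice of $M$ after (17), at most $M(1+\epsilon'^{-2})$ terms are moved.

Discard each index $i'$ for which $|\langle a_t,v^{i'}\rangle|\ge\epsilon$ for some moved $t$. By (7), at most $4\epsilon^{-2}M(1+\epsilon'^{-2})$ indices are discarded. A moved coordinate is discarded, because $v^{i'}_{i'}=1$.

Let $i'$ be $M$-ambiguous at $x^+$ and not discarded. Then $x_{i'}\le2\sqrt M$. We check (8) for $i'$ at $x$. For $t\ne i'$ put $\ell=|\langle a_t,v^{i'}\rangle|$.

- Suppose $\ell<\epsilon$. For exceptional $t$ we have $d_t\ge M^{-1/4}$. For other $t$, (16) and (8) at $x^+$ give $d_t\ge\frac23(\ell^2/M)^{1/4}$. In both cases the displacement along the segment, which is at most $2\sqrt M\ell$, is at most $d_t/2$. Thus $D_t^*\le CD_t$. Since $D_t\le CD_t^+$ outside $\mathcal E$ and $\sum_{t\in\mathcal E}D_t\le M$, these terms contribute at most $CM$ in total.

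- Suppose $\ell\ge\epsilon$. Neither $t$ nor $i'$ is moved, so the ranges of $z_t$ along the two segments differ by at most $3\epsilon'$. Along the segment from $x^+$, (8) gives $d_t\ge\epsilon^2/M=6\epsilon'$. Hence $D_t^*$ changes by at most a constant factor.

The term $t=i'$ also changes by at most a constant factor, and (17) controls $\langle s,v^{i'}\rangle$. Therefore $i'$ is $CM$-ambiguous at $x$. Taking $M'$ to be a sufficiently large power of $q$ proves (d). This completes the proofs of Lemma 2 and Theorem 1. ∎

### B. Proof of Theorem 2

We combine consistent reconstruction with a correlation estimator as in [16] and a debiasing step as in [17]. By enlarging $C$, we may assume that $B$ and $n$ are large.

Put $\epsilon=(\rho-\Omega)/4$. Take $m_1=\lfloor(\Omega+3\epsilon)n\rfloor$ rows for a first stage and $m_2=\lfloor\epsilon n\rfloor$ rows for a second, all independent $\mathcal N(0,I/n)$. Choose a constant $A$ such that

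$$\Pr\{|\mathcal N(0,S)|>A/2\}\le\min\{\epsilon/2,\ 1/100\}.$$

Place $2^B$ equally spaced levels on $[-A,A]$, with spacing $\Delta=2A/(2^B-1)$. For sample $j$, put a threshold at distance $U_j\Delta$ above each level except the last, where the $U_j$ are independent and uniform on $[0,1]$. Report the level in the selected cell. If $\kappa$ denotes clipping to $[-A,A]$, then

$$\mathbb E\,Q_j(z)=\kappa(z),\qquad|Q_j(z)-\kappa(z)|\le\Delta.$$

*First stage.* Let $\hat x$ be any member of $\mathcal B_n(\Omega,S)$ that reproduces the first $m_1$ samples. With probability at least $1-e^{-cn}$, all but $\epsilon n$ of these rows have $|\langle\phi_j,x\rangle|\le A/2$. On those rows, $|\langle\phi_j,\hat x-x\rangle|\le\Delta$.

The vector $\hat x-x$ lies in one of at most $2^n$ fixed subspaces of dimension at most $\Omega n+1$. Each is spanned by $x$ and the coordinates of a candidate support.

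For an $r\times d$ standard Gaussian matrix with $r\ge d+4$, [18, Proposition 10.4] gives

$$\Pr\{\sigma_{\min}\le\tau\sqrt r\}\le\left(\frac{er\tau}{r-d+1}\right)^{r-d+1}.$$

Here $r-d\ge\epsilon n$. For a small constant $\tau$, a union bound over the subspaces and the sets of rows shows that, with probability at least $1-Ce^{-cn}$, every such $\hat x$ satisfies

$$|\hat x-x|\le C\Delta\sqrt n.\tag{19}$$

*Second stage.* Put $\lambda(x)=\Pr\{|\langle\phi_1,x\rangle|\le A\}\ge0.99$. Gaussian integration by parts gives $\mathbb E[n\phi_1\kappa(\langle\phi_1,x\rangle)]=\lambda(x)x$. Summing over the second-stage rows, define

$$\tilde x=\lambda(\hat x)\hat x+\frac n{m_2}\sum_j\phi_j\big(y_j-\kappa(\langle\phi_j,\hat x\rangle)\big),\qquad\hat K=\{i:|\tilde x_i|>1/2\}.$$

Condition on a first stage satisfying (19). Then $\mathbb E\tilde x=\lambda(x)x$. Each residual has magnitude at most $\Delta+|\langle\phi_j,x-\hat x\rangle|$, so its sub-Gaussian norm is at most $C\Delta$. Its product with $\sqrt n\,\phi_{ji}$ has sub-exponential norm at most $C\Delta$. Since $4^B\le n$, Bernstein's inequality gives

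$$\Pr\{|\tilde x_i-\lambda(x)x_i|>1/4\}\le2\exp\big(-c\min\{\Delta^{-2},\ \sqrt n/\Delta\}\big)\le2\exp(-c'4^B).$$

The conditional expectation of $\mathrm{err}$ is thus at most $2n\exp(-c'4^B)$. Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 3

The argument follows the first-moment bound for the binary perceptron [19]. Use the samples of Section IV-B, and output any integer vector in $\mathcal B_n(\Omega,S)$ that reproduces all of them. By (19), we need only exclude candidates $x'$ with

$$1\le d:=|x'-x|^2\le C\Delta^2n.$$

For a second-stage row, put $z=\langle\phi_j,x\rangle$ and $z'=\langle\phi_j,x'\rangle$. By unbiasedness and Cauchy–Schwarz,

$$2A\Pr\{Q_j(z)\ne Q_j(z')\}\ge\mathbb E\big[|z-z'|\,\mathbf 1\{|z|,|z'|\le A\}\big]\ge\big(\sqrt{2/\pi}-\sqrt{0.02}\big)\sqrt{d/n}.$$

Thus $x'$ survives the second stage with probability at most $\exp(-c\sqrt{dn})$, where $c$ does not depend on $B$.

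An integer vector of squared norm $d\le n$ has $\ell_1$ norm at most $d$. There are therefore at most $2^d\binom{n+d}{d}\le(4en/d)^d$ candidates for each $d$. If $B$ is a large constant, then $d/n$ is small enough that $d\log(4en/d)\le\frac c2\sqrt{dn}$. Summing over $d$ proves the theorem. ∎
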